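# Minimum-Space Crop Rotation Planning: a Complexity Dichotomy, and the Approximation Threshold for Identical Plots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of scheduling crops and fallow on plots of minimum total area so that every seasonal demand is met. Alfandari, Plateau and Schepler proved it strongly NP-hard, using unboundedly many crops, unbounded fallow and cultivation lengths, and non-monotone yields. We strengthen their theorem in two ways. First, every class obtained by bounding some of four parameters (number of crops, fallow length, cultivation length, number of plot types) is shown to be either polynomial or strongly NP-hard, both for monotone and for arbitrary yields. In particular, hardness holds for one crop, identical plots and monotone yields. Second, for identical plots in sufficient supply and arbitrary yields, we determine the approximation threshold up to lower-order terms. If $L'$ is the maximum cultivation length, a randomized algorithm achieves the ratio $\ln L'+O(1+\sqrt{\ln L'})$, whatever the horizon, the number of crops and the fallow length. With these three quantities unbounded, the ratio $\ln L'-O(\ln\ln L')$ is NP-hard to achieve for every large fixed $L'$.

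*Keywords:* OR in agriculture, crop rotations, computational complexity, approximation algorithms, randomized rounding

## 1. Introduction

Land that is cultivated continuously loses fertility, and land that rests produces nothing. A crop rotation plan balances these effects over several plots and seasons. When new farmland is obtained by clearing forest, a natural goal is to meet the demands on as small an area as possible. A model with this goal was proposed in [1]. Its combinatorial version, Minimum-Space Crop Rotation Planning ($MSCRP$), was studied by Alfandari, Plateau and Schepler [2], who proved it strongly NP-hard and solved it by branch-and-price-and-cut.

The reduction of [2] starts from Set Covering. It creates a crop for each element, lets the fallow and cultivation lengths equal the horizon $T$, and encodes the sets in yields that oscillate with the cultivation length. The experiments of [2], in contrast, have few crops and *monotone* yields, which rise with rest and fall with cultivation. The reduction does not tell which of these features cause the difficulty. Complexity results exist for related models, such as profit-maximizing rotations [3] and the scheduling of days on and days off for identical workers [4]. We are not aware of a finer classification for $MSCRP$.

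For identical plots, two approximation bounds follow from earlier work. A rotation contributes to at most $T$ demands, so rounding methods for sparse covering programs [5; 6] give the ratio $\ln T+O(\ln\ln T)$ when enough plots are available. The reduction of [2], combined with [7], gives a logarithmic lower bound, but only when the cultivation length $L'$ is as large as the horizon.

In this paper we locate the boundary of strong NP-hardness exactly in terms of four parameters. With monotone yields there are six minimal hard classes, and four of them have a single crop. We then show that, for identical plots in sufficient supply, the approximation threshold is $(1+o(1))\ln L'$ and does not grow with the horizon. The algorithm cuts fractional rotations into pieces, rounds the pieces and reassembles them. The main obstacle is that a piece may occupy its plot for an arbitrarily long fallow time before producing anything, so rounding errors from distant periods could add up.

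Section 2 fixes the notation. Section 3 proves the dichotomy. Section 4 gives the approximation algorithm, and Section 5 the matching lower bound. Section 6 lists remaining questions.

## 2. Notations and classes of instances

We use the model of [2], with the following data:

- periods $t=1,\dots,T$, and plots $p=1,\dots,P$ with areas $s_p$;
- a set $C$ consisting of $\kappa$ crops and the fallow $f$, with a subset $C_t$ allowed in period $t$;
- a relation specifying which crop may directly follow which;
- demands $d_{ct}\ge0$ for $c\in C_t\setminus\{f\}$;
- a length $L$ beyond which further fallow has no effect, and a limit $L'$ on consecutive cultivated periods.

A *state* is a triple $(c,l,l')$ giving the crop, the fallow length and the cultivation length. Each plot has a given initial state. From $(f,l,0)$ a plot moves to $(f,\min(l+1,L),0)$ or to any $(c,l,1)$. From a cultivated state $(c',l,l')$ it moves to $(f,1,0)$ or, if $l'<L'$ and $c$ may follow $c'$, to $(c,l,l'+1)$. A *rotation* is a sequence of $T$ moves respecting the sets $C_t$.

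On entering $(c,l,l')$ after $c'$, plot $p$ produces $s_pw_p(c',c,l,l')\ge0$ tons of $c$. Here $c'=f$ exactly when $l'=1$. $MSCRP$ asks for a set of plots of minimum total area, and a rotation on each, meeting all demands. Plots, periods and yield tables are listed explicitly in the input.

Yields are *monotone* if $w_p(c',c,l,l')$ is nondecreasing in $l$, nonincreasing in $l'$, and at most $w_p(f,c,l,1)$. Two plots have the same *type* if they have the same area, yields and initial state. We write $q$ for the number of types, and call the plots *identical* when $q=1$.

For bounds in $\{1,2,\dots,\infty\}$, let $\mathcal M(\bar\kappa,\bar L,\bar L',\bar q)$ be the class of instances with $\kappa\le\bar\kappa$, $L\le\bar L$, $L'\le\bar L'$ and $q\le\bar q$. The theorem of [2] concerns $\mathcal M(\infty,\infty,\infty,1)$ with arbitrary yields.

## 3. Problem complexity

**Theorem 1.** *With monotone yields, $MSCRP$ is solvable in polynomial time on $\mathcal M(\bar\kappa,\bar L,\bar L',\bar q)$ if*

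- *(a) all four bounds are finite, or*
- *(b) $\bar L'=1$ and $\bar L,\bar q$ are finite, or*
- *(c) $\bar\kappa=\bar L=\bar q=1$.*

*In every other case, deciding feasibility is strongly NP-hard, even if $C_t=C$ for all $t$, every succession is allowed and all plots start in $(f,L,0)$. With arbitrary yields, the same statement holds with (c) deleted.*

Suppose that (a), (b) and (c) all fail. If $\bar q=\infty$ or $\bar L=\infty$, the class contains $\mathcal M(1,1,1,\infty)$ or $\mathcal M(1,\infty,1,1)$. Otherwise $\bar L'\ge2$, and $\bar\kappa$ or $\bar L'$ is infinite. The class then contains one of
$$\mathcal M(\infty,1,2,1),\quad \mathcal M(2,1,\infty,1),\quad \mathcal M(1,2,\infty,1),\quad \mathcal M(1,1,\infty,2).$$
It therefore suffices to give the three algorithms, to prove these six classes hard with monotone yields, and to prove $\mathcal M(1,1,\infty,1)$ hard with arbitrary yields.

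### 3.1. Polynomial cases

**Case (a).** At each period, record how many used plots of each type are in each state. There are $(P+1)^{O(1)}$ such vectors. A step between two vectors specifies how many plots of each type make each move. Steps can thus be enumerated and checked against the demands of the period. Dynamic programming finds the initial vector of least area from which $T$ feasible steps exist.

**Case (b).** All cultivated states have the single successor $(f,1,0)$, so they can be merged, and the vectors again have constant dimension. A step specifies how many plots of each type and fallow length are cultivated. To check it, process the crops of $C_t$ in turn, maintaining the set of count vectors that can be distributed among the crops already processed while meeting their demands. Neither (a) nor (b) uses monotonicity.

**Case (c).** If the crop cannot follow itself, take $1$ as the cultivation limit. Call $l'$ the *age* of a plot. For each $K\le P$, apply the following rule to $K$ plots. In each period cultivate the $h$ youngest plots, where $h$ is the least number that respects $C_t$ and $L'$ and meets the demand. This resembles the cyclic assignment in [4].

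We claim that if a feasible plan with $K$ plots exists, the rule succeeds, and its sorted ages $a_1\le\dots\le a_K$ are always coordinatewise at most the sorted ages $b_1\le\dots\le b_K$ of that plan. Assume this before some period, in which the plan cultivates $h'$ plots. By monotonicity, $h'$ is an admissible choice for the rule, so $h\le h'$. After the period the rule has at least as many plots of age zero as the plan. Its positive ages satisfy $a_{h-j}+1\le b_{h'-j}+1$ for $0\le j<h$, and the $(j+1)$-th largest new age of the plan is at least $b_{h'-j}+1$. The claim follows by induction.

### 3.2. Reductions from 3-Partition

In 3-Partition we are given $n=3m$ integers $a_i\in(B/4,B/2)$ with sum $mB$. The question is whether they split into groups $G_1,\dots,G_m$ of sum $B$, which are necessarily triples. This problem is strongly NP-complete [8]. All numbers below are polynomial in $n$ and $B$, and all yields are monotone. Except in the first reduction, there are $n$ identical plots of area $1$.

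**The class $\mathcal M(1,1,1,\infty)$.** Plot $i$ has area $a_i$ and yield $1$. Set $T=2m$. The demand is $(m-k+1)B$ in period $2k-1$ and $(k-1)B$ in period $2k$.

(i) Given a partition, cultivate $G_k\cup\dots\cup G_m$ in period $2k-1$ and its complement in period $2k$.

(ii) Conversely, let $X_t$ be the set of plots cultivated in period $t$ in a feasible plan. Consecutive sets are disjoint. The demands force $X_{2k-1}$ and $X_{2k}$ to be complementary, with areas exactly equal to the demands. Hence $X_1\supset X_3\supset\dots\supset X_{2m-1}$ have areas $mB,(m-1)B,\dots,B$, which gives a partition. A related use of 3-Partition appears in subset sum reconfiguration [9].

**The class $\mathcal M(\infty,1,2,1)$.** Set $T=2$. Each crop $i\le n$ has yield $1$, and demand $1$ in period 1. Each of $m$ further crops has demand $B$ in period 2. It yields $B$ after fallow, $a_i$ after crop $i\le n$, and $0$ otherwise. In period 1 the plots must grow the crops $1,\dots,n$, one each. The demands of period 2 can then be met exactly when a partition exists.

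**The class $\mathcal M(1,\infty,1,1)$.** After scaling, assume that $B$ and all $a_i$ are multiples of $nm$. Put
$$H=2nB,\qquad L=T=H+m,\qquad t_i=B-a_i,\qquad h_k=H+k-1-B.$$
The yield equals the fallow length $l$. The demand is $L\,|\{i:t_i=t\}|$ in period $t\le B$, and $3h_k+B$ in period $H+k$ for $1\le k\le m$. There are no other demands.

(i) Given a partition, cultivate plot $i\in G_k$ in periods $t_i$ and $H+k$ only. It produces $L$ and then $h_k+a_i$.

(ii) Consider a feasible plan. In a period $t\le B$, plots that have been cultivated before produce less than $nB<L$ in total. So at least $|\{i:t_i=t\}|$ plots are cultivated for the first time in period $t$. We can therefore number the plots so that plot $i$ is first cultivated in period $t_i$.

Call the first harvest of a plot after period $H$ *large*. A large harvest of plot $i$ in period $H+k$ is at most $h_k+a_i\le H$. The other harvests of that period total less than $nm$. Since $3h_k+B>2H+nm$, each of the last $m$ periods has at least three large harvests, hence exactly three. The corresponding $a_i$ sum to more than $B-nm$, and so to at least $B$. These triples form a partition.

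**The class $\mathcal M(2,1,\infty,1)$.** Put $L'=T=B+m$, $H=2nT$, $h_k=H-B-k$ and $n_t=|\{i:a_i=t\}|$. Both crops yield $H-l'$, except that crop 1 yields nothing directly after crop 2. In period $t\le B$, crop 1 has demand $(n-n_t)(H-T)$. In period $B+k$, crops 1 and 2 have demands $(m-k)(3h_k+B)$ and $k(3h_k+B)$.

(i) Given a partition, let plot $i\in G_k$ rest in period $a_i$ only. It grows crop 2 from period $B+k$ on, and crop 1 otherwise. Its output in period $B+j$ is $h_j+a_i$, and all demands are met.

(ii) Consider a feasible plan. As $H>nT$, at most $n_t$ plots rest in period $t\le B$. Let $b_p$ be the last fallow period of plot $p$ among $1,\dots,B$, or $0$ if there is none. We can number the plots so that $b_p\in\{0,a_p\}$.

The total demand in period $B+k$ is $nh_k+mB>(n-1)H$, so every plot has positive output. Thus, after period $B$, no plot rests or returns from crop 2 to crop 1, and plot $p$ produces $h_k+b_p$. This forces $b_p=a_p$ for all $p$, and both demands are met with equality. Since $h_k>mB$, the set $Y_k$ of plots growing crop 2 satisfies $\sum_{p\in Y_k}a_p=kB$. The chain $Y_1\subset\dots\subset Y_m$ gives a partition.

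### 3.3. Reductions from 0-1 linear systems

Given $A\in\{-1,0,1\}^{m\times n}$ and integers $|b_i|\le n$, deciding whether $Ax\ge b$ has a solution $x\in\{0,1\}^n$ is NP-complete, as it includes Satisfiability. Put $R=3nm$. The numbers $a_{ij}=3ni-3j+1$ are distinct and lie in $[1,R-2]$. Define $e(a_{ij})=A_{ij}$, and $e(a)=0$ elsewhere. Let
$$g(a)=\max(0,R-a),\qquad \beta_x(a)=g(a)+g(a+1)+x\,e(a)\quad(x=0,1).$$
The functions $g,\beta_0,\beta_1$ take values in $[0,2R]$ and vanish for $a\ge R$. They are nonincreasing, because $g(a)-g(a+2)=2$ for $a\le R-2$. Also $\beta_1\ge g$.

The three remaining reductions share a frame. There are $2n$ plots of area 1 and one crop. Periods are numbered $-R+1,\dots,R$, and $L'=2R$. Each yield is $H=4nR+1$ plus a *bonus* in $[0,2R]$. Some periods are declared *open* and have demand $(2n-1)H$. Period $3ni$, for $1\le i\le m$, has demand $2nH+D_i$ with $D_i\ge0$. All other periods have demand $2nH$.

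The bonuses of a period total less than $H$. So at most one plot rests in an open period, and none rests at any other time. Subject to this, a plan is feasible exactly when the bonuses in period $3ni$ total at least $D_i$ for each $i$. In that period, a plot that last rested in period $3j-1$ has $l'=a_{ij}$, and a plot that never rested has $l'>R$.

**The class $\mathcal M(1,1,\infty,2)$.** For $x=0,1$, take $n$ plots of type $x$, with bonus $\beta_x(l')$. Open the periods $3j-1$ for $1\le j\le n$, and set $D_i=\sum_j\beta_0(a_{ij})+b_i$.

(i) Given a solution $x$, rest a new plot of type $x_j$ in period $3j-1$. The bonuses in period $3ni$ total
$$\sum_j\beta_{x_j}(a_{ij})=D_i+(Ax)_i-b_i.\tag{1}$$

(ii) Given a feasible plan, let $x_j$ be the type of the plot resting in period $3j-1$, or $0$ if there is none. Charge each plot's bonus to its last fallow period. The total is at most (1), so $Ax\ge b$.

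**The class $\mathcal M(1,2,\infty,1)$.** The bonus is $g(l')$ if $l=1$ and $\beta_1(l')$ if $l=2$. Open both periods $3j-2$ and $3j-1$ for $1\le j\le n$, and keep the same $D_i$.

(i) If $x_j=1$, rest one new plot in both periods. If $x_j=0$, rest two new plots for one period each. They contribute $g(a_{ij}+1)+g(a_{ij})=\beta_0(a_{ij})$, so the total is again (1).

(ii) Given a feasible plan, set $x_j=1$ exactly when one plot rests in both periods. The plots whose last fallow period is $3j-2$ or $3j-1$ contribute at most $\beta_{x_j}(a_{ij})$. Hence $Ax\ge b$.

**The class $\mathcal M(1,1,\infty,1)$ with arbitrary yields.** Use the bonus $1+e(l')$, open the periods $3j-1$, and set $D_i=2n+b_i$. Let $x_j=1$ exactly when $3j-1$ is the last fallow period of some plot. Every $x\in\{0,1\}^n$ arises in this way, and the bonuses in period $3ni$ total $2n+(Ax)_i$.

This completes the proof of Theorem 1. ∎

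## 4. Approximation for identical plots

For identical plots, the objective is the number of rotations used. We denote its minimum by $OPT$.

**Theorem 2.** *There is a randomized algorithm with expected polynomial running time which, given a feasible instance with identical plots and arbitrary yields, always returns at most*
$$\bigl(\ln L'+O(1+\sqrt{\ln L'})\bigr)\,OPT$$
*rotations that together meet all demands. The implied constant is absolute.*

These rotations form a solution whenever that many plots are available. Such a proviso is unavoidable, since deciding whether the available plots suffice is NP-hard by Theorem 1.

### 4.1. Pieces and cuts

The *breakpoints* of a rotation are $1$, $T+1$, and each $t\in[2,T]$ such that $t-1$ is cultivated and $t$ is fallow. At a breakpoint of the last kind, the state is always $(f,1,0)$. Two breakpoints of a rotation in $[2,T]$ are never consecutive integers.

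A *piece* $x$ is the part of a rotation, called its parent, on the periods $x^-,\dots,x^+-1$ between two breakpoints $x^-<x^+$. It has the same outputs in every rotation that contains it between breakpoints.

A *cut* is a set of integers of the form $Z=[1,z]$ with $1\le z\le T$, or $Z=[1,z]\cup\{z+2\}$ with $1\le z\le T-2$. A piece *crosses* $Z$ if $x^-\in Z$ and $x^+\notin Z$. For a cut of the second form, $z+1$ and $z+2$ cannot both be breakpoints of one rotation. Therefore:

$$\text{once the breakpoints of a rotation have left }Z\text{, they do not return to }Z.\tag{2}$$

**Lemma 1.** *Let $X$ be a multiset of pieces such that each cut is crossed by at most $M$ of them. In polynomial time one can build at most $M$ rotations whose total output is at least that of $X$, for each crop and period.*

Proof: Write $x\prec y$ if $y^-=x^+$ or $y^-\ge x^++2$. If $x\prec y\prec y'$, then $y^-$ and $y^+$ lie in $[2,T]$, so $y'^-\ge y^+\ge x^++2$. Thus $\prec$ is a strict partial order.

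A chain fits into one rotation. Follow the parent of its first piece before that piece, and the parent of its last piece after that piece. Between consecutive pieces with $y^-\ge x^++2$, rest in period $x^+$, as the parent of $x$ does. Then copy the crops of the parent of $y$ until period $y^--1$. This is allowed, because anything may follow fallow and cultivated runs only get shorter. Period $y^--1$ is cultivated, so $y^-$ is still a breakpoint.

Now take an antichain, and let $z+1$ be its smallest right end. Each left end is at most $z$ or equals $z+2$. If none equals $z+2$, all its pieces cross $[1,z]$. Otherwise no right end equals $z+2$, and all its pieces cross $[1,z]\cup\{z+2\}$. Antichains thus have size at most $M$. By Dilworth's theorem [10], $X$ splits into at most $M$ chains, which are found by bipartite matching. ∎

### 4.2. Extended formulation

Index the positive demands by $i=(c,t)$, and assume that there is at least one. For a rotation or piece $r$, let $y_{ri}$ be its output of $c$ in period $t$, divided by $d_{ct}$ and truncated at $1$. A multiset *covers* $i$ if its coefficients sum to at least $1$, in which case it meets the demand. Consider the linear relaxation of the extended formulation of [2], with these truncated coefficients and the plots aggregated:
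$$K=\min\Bigl\{\sum_r\lambda_r:\ \sum_r y_{ri}\lambda_r\ge1\ \ \forall i,\ \ \lambda\ge0\Bigr\}.\tag{3}$$
We have $1\le K\le OPT$. Each coefficient depends on a single move. So (3) can be solved as a flow linear program in the time-expanded graph of states, and path decomposition gives an optimal $\lambda$ with polynomial support.

Let $\Delta=\max(L',\Delta_0)$ for a sufficiently large absolute constant $\Delta_0$, and put
$$\Lambda=\ln\Delta,\qquad \alpha=\lceil\Lambda+3\sqrt\Lambda\,\rceil,\qquad\delta=1/\lceil\sqrt\Lambda\,\rceil.$$
*Window* $k$ consists of the periods $(k-1)\Delta+1,\dots,k\Delta$. Split each rotation $r$ in the support at all its breakpoints. Each part contains at most one cultivated run. Merge the parts whose cultivated run begins in window $k$ into one piece, a *piece of window $k$*, and give it weight $\lambda_r$. Its cultivated periods lie in windows $k$ and $k+1$, but its left end may be much earlier.

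A *group* consists of the pieces of one window whose left ends have a given parity. Represent each piece by an interval whose length is its weight. Within each group, place these intervals end to end from $0$, in nondecreasing order of left end. We identify a point with the piece it represents, and write $\mu$ for length on the disjoint union of the groups. The following properties hold.

- $\int y_{xi}\,d\mu(x)\ge1$ for every $i$.
- Each point has at most $2\Delta$ nonzero coefficients.
- A demand in window $k$ is served only by the at most four groups of windows $k-1$ and $k$.
- Each group has length at most $K$.
- By (2), the points crossing any given cut have total length at most $K$.

A *prefix* is the set of pieces of one group whose left end is at most a given value. We shall choose pieces so that their number in each prefix $J$ is at most a multiple of $\mu(J)$, with no additive error. This prevents errors from accumulating over distant windows.

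### 4.3. Deterministic rounding

The next lemma combines the sorted slots of Shmoys and Tardos [11] with the rounding argument of Beck and Fiala [12]. An *entry* $e$ consists of a piece $x$ of some group, a weight $\nu_e\ge0$, and coefficients $0\le\bar y_{ei}\le y_{xi}$ with $\sum_i\bar y_{ei}\le1$.

**Lemma 2.** *Suppose that a list of entries satisfies $\sum_e\nu_e\bar y_{ei}\ge7$ for all $i\in I$. Then one can find a multiset of pieces covering $I$ whose number of members in each prefix is at most the weight of the entries in that prefix. The time is polynomial in the size and total weight of the list.*

Proof: Sort the entries of each group by left end and divide them into consecutive cells of weight $1$. Split entries where necessary, and pad the last cell with an empty entry. Discard the first cell of each group. We shall select one entry from each remaining cell. If the last cell meeting a prefix is the $h$-th, the prefix has weight at least $h-1$ and receives at most $h-1$ selections, as required.

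The remaining weights form a fractional selection giving each $i\in I$ coverage at least $7-4=3$. Suppose that $n'>0$ variables are fractional. At most $n'/2$ cells contain one. Fewer than $n'/2$ demands have coefficients summing to more than $2$ over these variables. We can therefore move the fractional variables, preserving all cell sums and the coverage of those demands, until another variable becomes integral. Repeat until none is fractional. Each demand loses at most $2$ after it ceases to be preserved, so its final coverage is at least $1$. ∎

Call a demand $i$ *light* if the points with $y_{xi}\le1/(2\Delta)$ contribute at least $\delta$ to $\int y_{xi}\,d\mu$, and *heavy* otherwise. Apply Lemma 2 with the weights multiplied by $7/\delta$, keeping only the coefficients that are at most $1/(2\Delta)$. This gives a multiset $X_1$ covering all light demands, with
$$|X_1\cap J|\le(7/\delta)\,\mu(J)\quad\text{for every prefix }J.\tag{4}$$

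### 4.4. Randomized rounding and repair

Heavy demands are treated by sampling followed by alteration, a scheme used for covering programs in [13; 6]. For each heavy $i$, choose a union of intervals $E_i$ on which $y_{xi}>1/(2\Delta)$, such that $\int_{E_i}y_{xi}\,d\mu=1-\delta$. Then $\mu(E_i)\le2\Delta$.

Divide each group into consecutive cells of length $1/\alpha$, padding the last with empty points. In each cell except the first, draw a uniform point, independently of the others. Let $X_2$ be the multiset of pieces drawn. For every outcome,
$$|X_2\cap J|\le\alpha\,\mu(J)\quad\text{for every prefix }J.\tag{5}$$

A heavy demand $i$ *fails* if the coefficients $y_{xi}$ of the points drawn in $E_i$ sum to less than $1$. This is a sum of independent $[0,1]$ variables with mean
$$M\ge\alpha(1-\delta)-4\ge\Lambda+2\sqrt\Lambda-7.$$
The Chernoff bound gives
$$\Pr[i\text{ fails}]\le Me^{1-M}\le e^{-\sqrt\Lambda}/\Delta.\tag{6}$$

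For a group $g$, let $g[u]$ be its set of points at positions below $u$. Define
$$F_g(u)=\sum_{i\text{ fails}}\mu(E_i\cap g[u]),$$
and let $N_g(z)$ be the number of pieces drawn from $g$ whose right end is at most $z$.

**Lemma 3.** *In expected polynomial time one can find an outcome such that, for every group $g$,*
$$F_g(u)\le u\quad\text{for all }u=2^j/(30\Delta),\ j=0,1,\dots,\tag{7}$$
$$\max_z|N_g(z)-\mathbb EN_g(z)|\le400\sqrt{\alpha K}.\tag{8}$$

Proof: Fix $g$. Each point lies in at most $2\Delta$ sets $E_i$, so
$$\sum_i\mu(E_i\cap g[u])\le2\Delta u.\tag{9}$$
By (6), $\mathbb EF_g(u)\le2e^{-\sqrt\Lambda}u\le u/2$. There are $O(\Lambda)$ values $u\le\Delta^5$ in (7). By Markov's inequality, the probability that one of them violates (7) is $O(\Lambda e^{-\sqrt\Lambda})$.

For larger $u$ we use the Efron–Stein inequality [14]. It states that a function $F$ of independent variables satisfies $\operatorname{Var}F\le\sum_j\mathbb E(F-F^{(j)})^2$ whenever each $F^{(j)}$ does not depend on the $j$-th variable. Deleting one drawn point $x$ changes $F_g(u)$ by at most
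$$h(x)=\sum_{i:\,x\in E_i}\mu(E_i\cap g[u])\le4\Delta^2.$$
By (9), $\int h\,d\mu=\sum_i\mu(E_i)\,\mu(E_i\cap g[u])\le4\Delta^2u$. Hence
$$\operatorname{Var}F_g(u)\le\alpha\int h^2\,d\mu\le16\alpha\Delta^4u.$$
Chebyshev's inequality gives $\Pr[F_g(u)>u]\le64\alpha\Delta^4/u$. These bounds sum to at most $128\alpha/\Delta$ over the values $u>\Delta^5$. For large $\Delta_0$, condition (7) is thus violated with probability at most $1/100$.

At most $\alpha K$ points $x_j$ are drawn in $g$. Give empty points an infinite right end. Symmetrization [14] with independent random signs $\varepsilon_j$ yields
$$\mathbb E\max_z|N_g(z)-\mathbb EN_g(z)|\le2\,\mathbb E\max_z\Bigl|\sum_{j:\,x_j^+\le z}\varepsilon_j\Bigr|\le4\sqrt{\alpha K}.$$
For the last step, condition on the points, sort them by right end, and apply Doob's $L^2$ inequality to the resulting random walk. So (8) is also violated with probability at most $1/100$.

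For a group of window $k$, the event that (7) or (8) is violated depends only on the draws in windows $k-1,k,k+1$. It shares variables with the events of at most nine other groups. We apply the theorem of Moser and Tardos [15]: if each bad event has probability at most $p$ and shares variables with at most $d\ge1$ others, and $ep(d+1)\le1$, then resampling avoids all bad events after an expected number of steps at most their number. Here $p=1/50$ and $d=9$.

Each step takes expected polynomial time. Only the piece drawn and its membership in the sets $E_i$ matter, so each draw has polynomially many outcomes, with rational probabilities. Moreover (7) holds automatically for $u\ge2\Delta K$. ∎

Fix such an outcome. For each failed demand $i$ and each piece, create an entry whose weight is $14$ times the length of that piece's interval inside $E_i$. The entry keeps only its coefficient for $i$. Since $14(1-\delta)\ge7$, Lemma 2 gives a multiset $X_3$ covering all failed demands.

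A prefix $J$ of length $u$ in group $g$ contains at most $14F_g(u)$ members of $X_3$. If $u\le1/(30\Delta)$, this bound is less than $1$ by (9), so $J$ contains none. Otherwise (7) gives $F_g(u)\le2u$. In both cases,
$$|X_3\cap J|\le28\,\mu(J).\tag{10}$$

### 4.5. Counting the plots

Proof of Theorem 2: The multiset sum $X=X_1+X_2+X_3$ covers every demand. By (4), (5) and (10), each prefix $J$ contains at most $\beta\mu(J)$ members of $X$, where $\beta=\alpha+7/\delta+28$.

Fix a cut $Z$ with parameter $z$. Among positive integers of one parity, $Z$ is an initial segment. So the pieces of a group $g$ with left end in $Z$ form a prefix $J_g$. Let $K_g$ be the length of the points of $g$ crossing $Z$, and recall that $\sum_gK_g\le K$.

If $g$ belongs to window $k$, its right ends lie in $[(k-1)\Delta+2,(k+1)\Delta]$. There are three cases.

- If $(k+1)\Delta\le z$, no piece of $g$ crosses $Z$.
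- If $(k-1)\Delta>z$, the crossing pieces are exactly those of $J_g$. The group contributes at most $\beta K_g$ crossing members of $X$.
- At most two windows remain, hence at most four groups.

Consider one of these last groups. By (2), a piece with right end in $Z$ lies in $J_g$, so such points have total length $\mu(J_g)-K_g$. The number drawn among them is $N_g(z)$ or $N_g(z)+N_g(z+2)-N_g(z+1)$. By (8), and allowing for the omitted first cell, it is at least
$$\alpha(\mu(J_g)-K_g)-1-1200\sqrt{\alpha K}.$$
Subtracting this from $\beta\mu(J_g)$ shows that the group contributes at most
$$\alpha K_g+(\beta-\alpha)K+1+1200\sqrt{\alpha K}$$
crossing members.

Since $K\ge1$ and $\beta-\alpha=O(\sqrt\Lambda)$, the total over all groups is at most
$$\beta K+4\bigl((\beta-\alpha)K+1+1200\sqrt{\alpha K}\bigr)=\bigl(\Lambda+O(\sqrt\Lambda)\bigr)K.$$
Lemma 1 turns $X$ into the required rotations. ∎

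The proof bounds the integrality gap of (3) by the same ratio. The assumption of identical plots cannot simply be dropped. Take $L=L'=1$, demand one unit of crop $i$ in period $2i$, and let unit plots of type $j$ yield $1$ for the crops in a set $S_j$ and $0$ otherwise. This is Set Covering, which has no constant approximation ratio unless $P=NP$ [7].

## 5. A matching lower bound

**Theorem 3.** *There is an absolute constant $c$ such that, for every sufficiently large fixed $L'$, approximating $OPT$ within $\ln L'-c\ln\ln L'$ is NP-hard. This holds for identical plots and 0-1 yields and demands, even with an unlimited supply of plots. Here $\kappa$ and $L$ are unbounded and the yields need not be monotone.*

We need hard Set Covering instances that are *$L'$-colored*: each element has a color in $\{1,\dots,L'\}$, and no set contains two elements of the same color. The construction is that of Feige [16], with Trevisan's choice of constant parameters [17] and the agreement argument of Moshkovitz [18]. We give it in full in order to verify the coloring.

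**Lemma 4.** *For every large fixed $L'$, Set Covering on $L'$-colored instances is NP-hard to approximate within $\ln L'-O(\ln\ln L')$.*

Proof: A Label Cover instance is a bipartite graph $(U,V,E)$ with maps $\pi_e:\Sigma\to\Gamma$. A labeling of $U$ by $\Sigma$ and of $V$ by $\Gamma$ satisfies $e=av$ if $\pi_e$ sends the label of $a$ to the label of $v$. By [19; 16], there is $c_0\in(0,1]$ such that, for every fixed $k$, it is NP-hard to distinguish fully satisfiable instances from those where at most a fraction $2^{-c_0k}$ of the edges can be satisfied. In these instances the degrees are $3^k$ on $U$ and $5^k$ on $V$, with $|\Sigma|=7^k$ and $|\Gamma|=2^k$.

For a large constant $N$, put
$$D=\lceil\ln N\rceil,\qquad h=\lfloor(D-1)(\ln N-4\ln\ln N)\rfloor\le D^2.$$
Take the least $k$ with $2^{-c_0k}<D^{-7}$. Then $D\le5^k\le D^{O(1)}$.

There are maps $\phi_\gamma:\{1,\dots,N\}\to\{1,\dots,D\}$, for $\gamma\in\Gamma$, such that no family of at most $h$ parts $\phi_\gamma^{-1}(j)$ with distinct $\gamma$ covers $\{1,\dots,N\}$. Indeed, for random maps a fixed family misses a given point with probability at least $(1-1/D)^h\ge(\ln N)^4/N$. It therefore covers with probability at most $e^{-(\ln N)^4}$, and there are only $e^{O(D^2\ln D)}$ families. As $N$ is constant, exhaustive search finds such maps.

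Identify the edges at each $v\in V$ with the field of order $5^k$, and fix distinct field elements $\xi_1,\dots,\xi_D$. Each triple $(v,\eta,\zeta)$, with $\eta,\zeta$ in the field, defines a *star* with edges $e_j=\eta+\zeta\xi_j$ at $v$. Let $a_j\in U$ be the other end of $e_j$. In a random star at $v$, the edges are uniform and pairwise independent.

The elements to be covered are the pairs $(s,y)$, with $s$ a star and $1\le y\le N$. For $a\in U$ and $\sigma\in\Sigma$, the set $S_{a,\sigma}$ contains $(s,y)$ if some $j$ satisfies $a_j=a$ and $\phi_{\pi_{e_j}(\sigma)}(y)=j$.

(i) A labeling that satisfies all edges gives a cover with $|U|$ sets.

(ii) Suppose that a cover has at most $(1-1/D)(h/D)|U|$ sets. Let the *list* of $a$ consist of the labels $\sigma$ with $S_{a,\sigma}$ in the cover. By regularity and Markov's inequality, the $D$ lists of a random star have total size at most $h$ with probability at least $1/D$. For such a star, the choice of the maps $\phi_\gamma$ forces two positions $j\ne j'$ whose projected lists intersect.

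Hence, with probability at least $D^{-3}$, two independent edges at a random $v$ have lists of size at most $h$ with intersecting projections. Label each $a$ by a random member of its list. Label each $v$ by projecting an independently drawn list member along a random edge at $v$. Use arbitrary labels for empty lists. The expected fraction of satisfied edges is at least $D^{-3}h^{-2}\ge D^{-7}>2^{-c_0k}$. The gap is therefore at least $(1-1/D)h/D=\ln N-O(\ln\ln N)$.

Finally, a star shares a vertex of $U$ with fewer than $\chi=D\cdot75^k=(\ln N)^{O(1)}$ other stars. Color the stars greedily with $\chi$ colors so that such stars differ. Color $(s,y)$ by the pair formed by the color of $s$ and $y$. No set then repeats a color. Taking $N=\lfloor L'/(\ln L')^{c_1}\rfloor$ for a large constant $c_1$ gives $\chi N\le L'$ and $\ln N=\ln L'-O(\ln\ln L')$. ∎

Proof of Theorem 3: Let $S_1,\dots,S_m$ be an $L'$-colored instance with coloring $\tau$. As in [2], create a crop for each element. We record the choice of a set in the fallow length, whereas [2] records it in the cultivation length.

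Put $L=L'+m$, $t_0=L+1$ and $T=t_0+L'$. Take at least $m$ unit plots starting in $(f,L,0)$, and allow all crops and successions. Crop $i$ has demand $1$ in period $t_0+\tau(i)$ and no other demand. Its yield is $1$ if $l=L'+j$ for some $j$ with $i\in S_j$, and $0$ otherwise.

(i) One rotation can serve all of $S_j$. It rests through period $t_0$, except for one cultivated period at time $t_0-L'-j$. It is then cultivated for $L'$ periods with fallow length $L'+j$, growing each $i\in S_j$ in period $t_0+\tau(i)$. These periods are distinct because of the coloring.

(ii) In any rotation, two cultivated runs meeting the last $L'$ periods are separated by fewer than $L'$ fallow periods. Only the first such run can therefore be productive. It has a single fallow length, so the demands it serves lie in a single $S_j$.

Thus $OPT$ equals the size of a minimum cover, and Lemma 4 applies. ∎

## 6. Conclusion

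Theorem 1 determines which bounds on the number of crops, the two lengths and the number of plot types make $MSCRP$ tractable. For identical plots in sufficient supply and arbitrary yields, Theorems 2 and 3 show that the best ratio achievable in expected polynomial time is $(1+o(1))\ln L'$ as $L'$ grows, unless $NP=ZPP$. In particular, a fixed cultivation limit gives a constant ratio over any horizon.

We have not determined the second-order term of the threshold, or derandomized the algorithm. It also remains open whether monotone yields on identical plots allow a ratio independent of $L'$.

## References

[1] L. Alfandari, J. Lemalade, A. Nagih, G. Plateau, A MIP flow model for crop-rotation planning in a context of forest sustainable development, Annals of Operations Research 190 (2011) 149–164.

[2] L. Alfandari, A. Plateau, X. Schepler, A branch-and-price-and-cut approach for sustainable crop rotation planning, European Journal of Operational Research 241 (2015) 872–879. Also ESSEC Working Paper 1408 (2014), the version referred to here.

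[3] M. Benini, E. Blasi, P. Detti, L. Fosci, Solving crop planning and rotation problems in a sustainable agriculture perspective, Computers & Operations Research 159 (2023).

[4] F. Nießen, P. Paschmanns, The days on days off scheduling problem, arXiv:2410.23056 (2024).

[5] A. Chen, D. G. Harris, A. Srinivasan, Partial resampling to approximate covering integer programs, Proc. SODA (2016), arXiv:1507.07402.

[6] C. Chekuri, K. Quanrud, On approximating (sparse) covering integer programs, Proc. SODA (2019), arXiv:1807.11538.

[7] I. Dinur, D. Steurer, Analytical approach to parallel repetition, Proc. STOC (2014), arXiv:1305.1979.

[8] M. R. Garey, D. S. Johnson, Computers and Intractability, Freeman, 1979.

[9] T. Ito, E. D. Demaine, Approximability of the subset sum reconfiguration problem, Journal of Combinatorial Optimization 28 (2014) 639–654.

[10] R. P. Dilworth, A decomposition theorem for partially ordered sets, Annals of Mathematics 51 (1950) 161–166.

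[11] D. B. Shmoys, É. Tardos, An approximation algorithm for the generalized assignment problem, Mathematical Programming 62 (1993) 461–474.

[12] J. Beck, T. Fiala, "Integer-making" theorems, Discrete Applied Mathematics 3 (1981) 1–8.

[13] A. Srinivasan, New approaches to covering and packing problems, Proc. SODA (2001) 567–576.

[14] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[15] R. A. Moser, G. Tardos, A constructive proof of the general Lovász local lemma, Journal of the ACM 57 (2010), article 11.

[16] U. Feige, A threshold of ln n for approximating set cover, Journal of the ACM 45 (1998) 634–652.

[17] L. Trevisan, Non-approximability results for optimization problems on bounded degree instances, Proc. STOC (2001) 453–461.

[18] D. Moshkovitz, The projection games conjecture and the NP-hardness of ln n-approximating Set-Cover, Theory of Computing 11 (2015) 221–235.

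[19] R. Raz, A parallel repetition theorem, SIAM Journal on Computing 27 (1998) 763–803.
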